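# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE FOR THE ANCHORED RANDOMIZED SUBSPACE NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The anchored randomized subspace Newton method enlarges a random search space by one direction, computed with a randomized Kaczmarz-type solver. It was recently shown to converge superlinearly, almost surely, when the number of inner steps is a sufficiently large multiple of $\log k$. We give a short, self-contained proof of this theorem. Both the inner and the outer update are controlled by one least-squares inequality, which involves only the first row of the sketch. Probability enters once, to show that certain sums of i.i.d. squared cosines diverge. The argument also yields a stronger statement: any positive multiple of $\log k$ suffices, the Hessian need only be continuous, and the regularization may vanish at any rate.

## 1 INTRODUCTION

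Consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is of class $C^2$ and possibly nonconvex. When $n$ is large, a Newton step becomes much cheaper if it is confined to a random subspace of low dimension. The price is the loss of fast convergence near a minimizer.

**Prior work on randomized Newton-type methods** Gower et al. (2019) proved linear convergence of a randomized subspace Newton method. Regularized versions were studied by Hanzely et al. (2020) and Fuji et al. (2025), and the latter showed that purely random subspaces do not give superlinear convergence under local strong convexity. Hong et al. (2023) obtained superlinear convergence for a full-space method by running a randomized linear solver until an increasingly strict residual test is passed.

The closest work is Anonymous (2026), which introduced the Anchored Randomized Subspace Regularized Newton method (ARS-RN). This method adds to the random subspace an approximate Newton direction, the *anchor*, computed by a prescribed number $T_k$ of inner steps. The main result of that paper, its Theorem 3.2, is almost sure superlinear convergence under a logarithmic schedule $T_k$.

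**A limitation of the existing analysis** The original proof, the only one known to us, passes through seven lemmas and two propositions. It compares projections at $x_k$ with projections at the limit, and it bounds the regularization error through the mean of an inverse Wishart matrix. The resulting estimates hold in conditional expectation. Converting them into an almost sure statement takes two stopping-time arguments, two applications of the Robbins–Siegmund theorem, and the conditional Borel–Cantelli lemma. This suggests a question:

> *How much probability does the superlinear convergence of ARS-RN actually require?*

**Contributions of this work** We show that one exponential moment of an i.i.d. sum is enough. The angles between the inner residuals and the first rows of the inner sketches are i.i.d., wherever the iterates happen to be. They can therefore be handled without localization, and the rest of the proof is deterministic. Table 1 compares the two arguments.

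Table 1: The two proofs. Both assume convergence to a nondegenerate local minimizer. The parameters are defined in Section 2, and $\lambda_R$ in Corollary 3.1.

| | Anonymous (2026) | This work |
|---|---|---|
| Regularization error | Inverse Wishart mean | One test vector |
| Projection perturbation bounds | Used | Not used |
| Preliminary linear rate | Used | Not used |
| Almost sure argument | Stopping times, Robbins–Siegmund, conditional Borel–Cantelli | One summable series of expectations |
| Hessian | Locally Lipschitz | Continuous |
| Regularization | $\eta_k\le C_\eta\Vert g_k\Vert^\delta$ | $\eta_k\to0$ |
| Dimension condition | $n>s+2$ | Not used |
| $T_k\ge c\log(k+1)$ | $c=4/(-\log(1-\lambda_R))$ | Any $c>0$ |

The overall plan, which is to bound the outer error by the anchor error and then weigh the inner contraction against the warm start, is due to Anonymous (2026). The individual tools are also known:

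- Lemma 3.1 is a regularized form of the best-approximation property behind sketch-and-project methods (Gower & Richtárik, 2015).
- Measuring progress along one random line is the idea of Random Pursuit (Stich et al., 2013). Chen & Powell (2012) used rotational invariance in the almost sure analysis of the Kaczmarz method.
- The passage from an asymptotically exact Newton direction to unit steps and superlinear convergence is classical (Dennis & Moré, 1974; 1977).
- Running a deterministic argument after a summability estimate is a familiar device, recently applied to random subspaces by Shashaani et al. (2026).

We prove everything that we use from this list.

**Notations** The Euclidean norm is $\|\cdot\|$, and $\|v\|_H^2:=v^\top Hv$ for $H\succ0$. The first coordinate vector is $e_1$, and $\Pi(A)$ is the orthogonal projector onto the range of $A$. A matrix with law $\mathcal N^{m\times n}(0,\sigma^2)$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

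## 2 The Algorithm

We recall ARS-RN from Anonymous (2026). Put $g_k:=\nabla f(x_k)$ and $H_k:=\nabla^2f(x_k)$. The inputs are $x_0$, a vector $y_{0,0}\ne0$, sketch sizes $s$ and $1\le r\le n$, a deterministic sequence of positive integers $T_k$, and constants $\beta\in(0,1/2)$ and $\tau\in(0,1)$. Each random matrix is drawn independently of everything that precedes it. Iteration $k$ has four stages.

**(i) Warm start and inner iterations** If $k\ge1$, set

$$y_{k,0}:=\left(1-\frac{g_{k-1}^\top H_{k-1}(x_k-x_{k-1})}{\|g_{k-1}\|^2}\right)y_{k-1}+\frac{x_k-x_{k-1}}{\|g_{k-1}\|}. \tag{2}$$

For $t=0,\dots,T_k-1$, draw $R_{k,t}\sim\mathcal N^{r\times n}(0,1/r)$ and set

$$w_{k,t}:=H_ky_{k,t}-\frac{g_k}{\|g_k\|},\qquad y_{k,t+1}:=y_{k,t}-R_{k,t}^\top(R_{k,t}H_kR_{k,t}^\top)^{-1}R_{k,t}w_{k,t}. \tag{3}$$

The anchor is $y_k:=y_{k,T_k}$. When $H_k$ is invertible, its target is $y_{k,*}:=H_k^{-1}g_k/\|g_k\|$.

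**(ii) The subspace** Draw $S_k\sim\mathcal N^{s\times n}(0,1/s)$ and form

$$P_k:=\begin{bmatrix}y_k^\top/\|y_k\|\\ S_k\end{bmatrix}.$$

**(iii) The regularized direction** Choose $\eta_k\ge0$, possibly depending on $S_k$, and set

$$d_k:=-P_k^\top(P_kH_kP_k^\top+\eta_kI)^{-1}P_kg_k. \tag{4}$$

Both the quadratic and the cubic variant of ARS-RN have this form.

**(iv) Line search and update** Set $x_{k+1}:=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\beta\alpha\,g_k^\top d_k. \tag{5}$$

As in the original analysis, the method stops if $g_k=0$, and otherwise its steps are taken to be well defined. Statements about limits refer to runs that do not stop. We impose one condition on the schedule.

**Condition 2.1.** For some $c>0$, we have $T_k\ge c\log(k+1)$ for all sufficiently large $k$.

## 3 Theoretical Convergence Analysis

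This section states the results and shows how they fit together. Complete proofs of the lemmas and propositions are in Appendix A. The following assumption concerns a single run, so the limit may vary between runs.

**Assumption 3.1.** The run satisfies $\eta_k\to0$ and $x_k\to x_*$, where $\nabla f(x_*)=0$ and $H_*:=\nabla^2f(x_*)\succ0$.

### 3.1 Reduction to the anchor error

The updates (3) and (4) both solve a least-squares problem over the row space of a matrix. Each therefore does at least as well as any multiple of the first row.

**Lemma 3.1.** *Let $H\succ0$ and $\eta\ge0$. Let $A$ be a matrix with first row $a^\top$ such that $AHA^\top+\eta I$ is invertible. For $v\in\mathbb R^n$, put $v^+:=v-A^\top(AHA^\top+\eta I)^{-1}AHv$. Then*

$$\|v^+\|_H^2\le\|v-\gamma a\|_H^2+\eta\gamma^2\qquad\text{for every }\gamma\in\mathbb R.$$

The first row of $P_k$ is the normalized anchor, so an accurate anchor forces an accurate step.

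**Proposition 3.1.** *On any run that satisfies Assumption 3.1 and $\|y_k-y_{k,*}\|\to0$, we have $\alpha_k=1$ for all large $k$, and*

$$\frac{\|x_{k+1}-x_*\|_{H_*}}{\|x_k-x_*\|_{H_*}}\longrightarrow0. \tag{6}$$

### 3.2 Anchor tracking and superlinear convergence

Let $a_{k,t}^\top$ be the first row of $R_{k,t}$, and define

$$\xi_{k,t}:=\frac{(a_{k,t}^\top w_{k,t})^2}{\|a_{k,t}\|^2\|w_{k,t}\|^2},\qquad \Xi_k:=\sum_{t=0}^{T_k-1}\xi_{k,t}. \tag{7}$$

If $w_{k,t}=0$, we use $e_1$ in its place in (7). If the run has stopped, we keep drawing the matrices and again use $e_1$. The next lemma is the only probabilistic step, and it does not need Assumption 3.1.

**Lemma 3.2.** *Under Condition 2.1, $\Xi_k\to\infty$ almost surely.*

By Lemma 3.1, the inner loop shrinks the anchor error by a factor exponentially small in $\Xi_k$. The warm start can only turn an error $\varepsilon$ into $O(1+\varepsilon)$. Together these facts give tracking.

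**Proposition 3.2.** *On any run that satisfies Assumption 3.1 and $\Xi_k\to\infty$, we have $\|y_k-y_{k,*}\|\to0$.*

**Theorem 3.1.** *Let $f\in C^2$ and suppose that Condition 2.1 holds. Then (6) holds on almost every run that satisfies Assumption 3.1.*

*Proof.* Apply Lemma 3.2, Proposition 3.2 and Proposition 3.1, in that order. □

The original theorem follows, with its hypotheses unchanged.

**Corollary 3.1** (Anonymous, 2026, Theorem 3.2)**.** *Suppose that $x_k\to x_*$ almost surely, where $\nabla f(x_*)=0$, $H_*\succ0$, and $\nabla^2f$ is Lipschitz near $x_*$. Let $n>s+2$, and put $\lambda_R:=\lambda_{\min}(\mathbb E[\Pi(H_*^{1/2}R^\top)])$ with $R\sim\mathcal N^{r\times n}(0,1/r)$. Suppose that, for some $C_\eta>0$ and $\delta\in(0,1]$ and all large $k$,*

$$\eta_k\le C_\eta\|g_k\|^\delta,\qquad T_k\ge\left\lceil\frac{4\log(k+1)}{-\log(1-\lambda_R)}\right\rceil.$$

*Then (6) holds almost surely.*

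*Proof.* Since $g_k\to0$, Assumption 3.1 holds almost surely. The projector $\Pi(H_*^{1/2}R^\top)$ has trace $r$ and almost surely does not annihilate a given nonzero vector, so $0<\lambda_R\le r/n$. If $r<n$, Condition 2.1 therefore holds and Theorem 3.1 applies. In the degenerate case $r=n$, one step of (3) gives $y_k=y_{k,*}$, and Proposition 3.1 applies directly. □

## 4 Conclusion

Superlinear convergence of ARS-RN follows from one least-squares inequality and the divergence of the sums $\Xi_k$. The distribution of $S_k$ plays no role in the proof, and the schedule $T_k$ can be chosen without knowing $H_*$.

Like the original theorem, Theorem 3.1 is asymptotic. Because our proof keeps only one row of each sketch, it does not measure the benefit of larger $r$ or $s$ over finitely many iterations. The spectral estimates of Anonymous (2026) remain useful for that purpose.

## A Proofs for Theoretical Convergence Analysis

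In the proofs of the two propositions, we fix a run satisfying Assumption 3.1. Since $H_k\to H_*\succ0$, there are constants $0<\mu\le L$ such that

$$\mu I\preceq H_k\preceq LI,\qquad\text{and hence}\qquad\|y_{k,*}\|\le1/\mu, \tag{8}$$

for all large $k$. We consider only such indices and write $\kappa:=L/\mu$.

### A.1 Proof of the Reduction to the Anchor Error

**Proof of Lemma 3.1** The convex quadratic $\varphi(u):=\|v-A^\top u\|_H^2+\eta\|u\|^2$ has zero gradient at $\hat u:=(AHA^\top+\eta I)^{-1}AHv$. Since $v^+=v-A^\top\hat u$,

$$\|v^+\|_H^2\le\varphi(\hat u)\le\varphi(\gamma e_1)=\|v-\gamma a\|_H^2+\eta\gamma^2.\qquad\square$$

**Proof of Proposition 3.1** Apply Lemma 3.1 with $(H,A,\eta,v)=(H_k,P_k,\eta_k,y_{k,*})$. By (4), $v^+=y_{k,*}+d_k/\|g_k\|$. Thus (8) alone gives

$$\mu\left\|y_{k,*}+\frac{d_k}{\|g_k\|}\right\|^2\le L\left\|y_{k,*}-\gamma\frac{y_k}{\|y_k\|}\right\|^2+\eta_k\gamma^2\qquad(\gamma\in\mathbb R). \tag{9}$$

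For $\gamma=\|y_k\|$, the right-hand side is $L\|y_{k,*}-y_k\|^2+\eta_k\|y_k\|^2$. This tends to zero, because $y_k-y_{k,*}\to0$, $\eta_k\to0$, and $y_{k,*}$ is bounded. Therefore

$$d_k=-H_k^{-1}g_k+o(\|g_k\|).$$

Put $z_k:=x_k-x_*$, which is nonzero because $g_k\ne0$. From $g_k=H_*z_k+o(\|z_k\|)$ and $H_k^{-1}\to H_*^{-1}$, we obtain

$$z_k+d_k=o(\|z_k\|),\qquad g_k^\top d_k=-\|z_k\|_{H_*}^2+o(\|z_k\|^2).$$

Now use the expansion $f(x_*+z)=f(x_*)+\frac12\|z\|_{H_*}^2+o(\|z\|^2)$ at $z=z_k+d_k$ and at $z=z_k$. It gives

$$f(x_k+d_k)-f(x_k)-\beta g_k^\top d_k=-\left(\tfrac12-\beta\right)\|z_k\|_{H_*}^2+o(\|z_k\|^2).$$

Since $\beta<1/2$, this is negative for large $k$, so (5) accepts $\alpha_k=1$. Then $z_{k+1}=z_k+d_k=o(\|z_k\|)$, which is (6). □

### A.2 Proof of the Anchor Tracking Result

**Proof of Lemma 3.2** The vector $a_{k,t}$ is rotationally invariant and independent of the past, and the past determines $w_{k,t}$. Conditionally on the past, $\xi_{k,t}$ therefore has the law of $\xi:=(a^\top e_1)^2/\|a\|^2$, where $a$ is a standard Gaussian vector in $\mathbb R^n$. This law is fixed, so the $\xi_{k,t}$ are i.i.d.

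Since $\xi>0$ almost surely, dominated convergence gives $\mathbb E[e^{-p\xi}]\to0$ as $p\to\infty$. Fix $p>0$ with $\mathbb E[e^{-p\xi}]\le e^{-2/c}$. For large $k$, Condition 2.1 yields

$$\mathbb E\big[e^{-p\Xi_k}\big]=\big(\mathbb E[e^{-p\xi}]\big)^{T_k}\le(k+1)^{-2}.$$

Hence $\sum_ke^{-p\Xi_k}$ has finite expectation and is finite almost surely. Its terms then tend to zero, so $\Xi_k\to\infty$. □

**Proof of Proposition 3.2** Write $\varepsilon_k:=\|y_k-y_{k,*}\|$.

*Step 1: The inner loop.* Let $v:=y_{k,t}-y_{k,*}$ and $a:=a_{k,t}$, so that $H_kv=w_{k,t}$. Apply Lemma 3.1 with $(H,A,\eta)=(H_k,R_{k,t},0)$ and $\gamma=a^\top H_kv/\|a\|_{H_k}^2$. By (3), $v^+=y_{k,t+1}-y_{k,*}$, and

$$\|v^+\|_{H_k}^2\le\|v\|_{H_k}^2-\frac{(a^\top H_kv)^2}{\|a\|_{H_k}^2}=\|v\|_{H_k}^2-\xi_{k,t}\frac{\|a\|^2\|H_kv\|^2}{\|a\|_{H_k}^2}\le\left(1-\frac{\xi_{k,t}}{\kappa}\right)\|v\|_{H_k}^2.$$

The last inequality uses $\|a\|_{H_k}^2\le L\|a\|^2$ and $\|H_kv\|^2\ge\mu\|v\|_{H_k}^2$. Iterating over $t$, and using $1-x\le e^{-x}$ and (8), we get

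$$\varepsilon_k\le\theta_k\|y_{k,0}-y_{k,*}\|,\qquad\theta_k:=\sqrt\kappa\,e^{-\Xi_k/(2\kappa)}\longrightarrow0. \tag{10}$$

*Step 2: The warm start.* Taking $\gamma=0$ in (9) gives $\|d_k\|\le D\|g_k\|$ with $D:=(1+\sqrt\kappa)/\mu$. Step sizes are at most one, so $\|x_k-x_{k-1}\|\le D\|g_{k-1}\|$ for large $k$. Then (2) gives

$$\|y_{k,0}\|\le(1+LD)\|y_{k-1}\|+D.$$

By (8), $\|y_{k-1}\|\le\varepsilon_{k-1}+1/\mu$ and $\|y_{k,*}\|\le1/\mu$. Substituting into (10), we obtain

$$\varepsilon_k\le C\theta_k(1+\varepsilon_{k-1}) \tag{11}$$

for all large $k$, with $C$ independent of $k$.

*Step 3: The recursion.* Eventually $C\theta_k\le1/2$, and from then on (11) gives $\varepsilon_k\le\max\{1,\varepsilon_{k-1}\}$. Hence $\{\varepsilon_k\}$ is bounded. A second use of (11) gives $\varepsilon_k=O(\theta_k)\to0$. □
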